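\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{dfn}[thm]{Definition}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathbb D}
\newcommand{\OL}{\mathcal O_L}
\newcommand{\dd}{\mathfrak d}
\newcommand{\ee}{\mathfrak e}
\newcommand{\pp}{\mathfrak p}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\coins}{\operatorname{coins}}

\begin{document}
\title{Finitely Many Coin Tosses: Existence of Exact Equilibrium\\ Is Undecidable in Three-Player Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Halpern and Pass showed that a finite computable game has a Nash equilibrium played by Turing machines that halt with probability~1. We ask what remains when the machines must always halt. For three players with fair coins and integer payoffs, existence of an exact equilibrium is then undecidable, even for games of one fixed size. When an equilibrium exists, the number of tosses it needs has no computable bound. The possible sets of equilibrium payoffs are exactly the bounded recursively enumerable sets of dyadic vectors. Using recent theorems on number fields, we show that undecidability persists if the players also have any fixed finite collection of coins with arbitrary real biases. In contrast, two players never need more than polynomially many fair tosses if finitely many suffice. If halting with probability~1 is allowed, automata with one counter suffice for every finite game with integer payoffs.
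\end{abstract}

\section{Introduction}

Some people are about to play a game given by a finite table of integers. Each has a fair coin and may toss it as often as she likes, provided that she fixes a limit on the number of tosses beforehand. Can they play a Nash equilibrium? In matching pennies, one toss each is enough. In rock-paper-scissors no limit is enough, since $1/3$ is not a multiple of $2^{-k}$ for any $k$. It may seem that the question is always settled by inspecting denominators. We show that, with three players, no algorithm settles it.

The question comes from the machine games of Halpern and Pass (2015), in which players choose Turing machines and may be charged for computation. They use rock-paper-scissors to show that equilibrium can fail to exist when all constant-time machines are free (their Example~2.3). They then prove existence for finite computable games in which computation, or just randomization, is free (their Theorems~5.3 and~5.4). The machines in those proofs halt with probability~1, but have no bound on their running time. One would like to improve these theorems by identifying the games for which a bounded amount of free computation suffices, and by saying how much is needed.

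Neither can be done effectively. Call an exact equilibrium \emph{bounded} if it is played by machines that halt on every sequence of fair tosses. For finite games with integer payoffs, we prove the following.
\begin{itemize}
\item With $m\ge3$ players, a set is the set of payoff vectors of the bounded equilibria of some game if and only if it is a bounded, recursively enumerable (r.e.) subset of $\Z[1/2]^m$ (Theorem~\ref{thm:payoffs}).
\item Existence of a bounded equilibrium is undecidable for three-player games of one fixed size, and the number of tosses needed has no computable bound (Theorem~\ref{thm:undec}).
\item Both conclusions of the previous item survive if the players are also given any fixed finite collection of biased coins (Theorem~\ref{thm:coins}).
\end{itemize}
We also locate the boundary of these results. For two players with fair coins the problem is in NP (Proposition~\ref{prop:two}). For any number of players, once halting with probability~1 is allowed, finite automata with one counter suffice (Theorem~\ref{thm:counter}).

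Two lines of earlier work are relevant. The first concerns equilibrium with limited resources. Halpern, Pass, and Reichman (2015) give games with no equilibrium among time-bounded machines. Hub\'a\v cek, Naor, and Ullman (2015) bound the randomness needed in repeated games. For approximate equilibrium, few tosses are enough (Lipton, Markakis, and Mehta 2003).

The second line concerns the algebra of equilibria. Equilibrium sets can reproduce arbitrary real varieties and compact semialgebraic sets (Datta 2003; Vigeral and Viossat 2016), but the theory of the real field is decidable. Bil\`o and Mavronicolas (2014) show that existence of a \emph{rational} equilibrium is NP-hard, and Berthelsen and Hansen (2020) relate it to Hilbert's tenth problem over $\Q$. We borrow from the latter paper the device of a player who checks bilinear equations. Our question is a different one, since every game that we construct has an obvious rational equilibrium.

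Hilbert's tenth problem over $\Z[1/2]$ has long been known to be undecidable. The difficulty here is that probabilities lie in a bounded interval. Our main technical step shows that the dyadic numbers in $[-1,1]$ can already express all of integer arithmetic. The closest earlier result of this kind that we know is that of Garcia-Fritz, Pasten, and Vidaux (2023) on rational equations with height comparisons.

Recent preprints announce that Hilbert's tenth problem is undecidable over $\Q$ (OpenAI 2026) and that $\Z$ is Diophantine in $\Q$ (Bhargava and Burungale 2026); for number fields, see arXiv:2612.08971. A Diophantine definition of the ring of integers in the relevant field would give another proof of our Propositions~\ref{prop:Z} and~\ref{prop:OL}. We use none of these preprints. For fair coins, our proof needs only Matiyasevich's theorem and classical number theory.

\paragraph{Paper Outline}
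Section~\ref{sec:model} gives the model, and Section~\ref{sec:games} turns equations into games. Section~\ref{sec:fair} proves the results for fair coins, and Section~\ref{sec:biased} treats other coins. Section~\ref{sec:positive} contains the positive results. Section~\ref{sec:conclusion} lists some open questions.

\section{Machine Games with Bounded Randomization}\label{sec:model}

An \emph{integer game} is a finite normal-form game with integer payoffs. There are no private types. A machine reads a string of independent fair bits from left to right and outputs an action. An output that names no action, or a failure to halt, counts as the player's first action. Write
\[
\D=\Z[1/2],\qquad \D_1=\D\cap[-1,1].
\]

By K\"onig's lemma, a machine that halts on every random string has bounded running time. Its output probabilities therefore lie in $\D$. Conversely, every distribution on a finite set with probabilities in $2^{-k}\Z$ can be sampled with $k$ tosses.

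\begin{dfn}[Bounded equilibrium]
A \emph{bounded equilibrium} of an integer game $G$ is a Nash equilibrium with all probabilities in $\D$. We write $\coins(G)$ for the least $k\ge0$ such that some equilibrium has all probabilities in $2^{-k}\Z$, and put $\coins(G)=\infty$ if there is none.
\end{dfn}

To connect this with costly computation, let $G[t]$ be the machine game in which the first $t$ steps are free. All machines are allowed. A player's utility is her payoff in $G$, minus a charge of~1 if her machine has not halted after $t$ steps. (Any positive charge would do.) We consider only $t$ large enough that every action can be printed in $t$ steps.

\begin{lemma}\label{lem:model}
A machine profile is a Nash equilibrium of $G[t]$ if and only if every machine always halts within $t$ steps and the output distributions form a Nash equilibrium of $G$.
\end{lemma}

\begin{proof}
The condition is clearly sufficient. For necessity, note that a player can print a pure best reply at no charge. So her equilibrium machine must play a best reply and have expected charge~0. A machine that exceeds $t$ steps on one random string does so with probability at least $2^{-t}$.
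\end{proof}

Thus $G[t]$ has an equilibrium for some $t$ exactly when $G$ has a bounded equilibrium, and every such $t$ is at least $\coins(G)$.

\section{From Equations to Games}\label{sec:games}

Two players can propose a solution to a system of equations through their mixed strategies, and a third can check it. By Nash's theorem, the game has equilibria even when the system has no solution. We arrange that the unwanted equilibria all need a probability $1/q$ that the players cannot produce.

\begin{lemma}\label{lem:game}
Let $m\ge3$, $q\ge2$, and $C\ge1$ be integers. Let $\Sigma$ be a finite system of polynomial equations over $\Z$ in $s\ge m$ variables. From these data we can compute an $m$-player integer game with the following properties.
\begin{enumerate}
\item[(a)] Every solution $z\in\D_1^s$ of $\Sigma$ yields a bounded equilibrium with payoff vector $(Cz_1,\dots,Cz_m)$.
\item[(b)] Let $R$ be a subring of $\R$ with $1/q\notin R$. Every equilibrium with probabilities in $R$ yields a solution $z\in R^s$ of $\Sigma$, and has payoff vector $(Cz_1,\dots,Cz_m)$. The vector $z$ is an explicit integer linear function of player~1's probabilities.
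\item[(c)] Some equilibrium has all probabilities in $\{0,1/q,1\}$.
\end{enumerate}
Changing the coefficients of a linear equation of $\Sigma$ does not change the action sets.
\end{lemma}

\begin{proof}
Introduce variables for products until every equation has degree at most~2. Since $\D_1$ is closed under multiplication, solutions in $\D_1$ extend to solutions in $\D_1$. Add unused variables so that the total number $S$ is a power of~2. Let $V\subseteq\Z^S$ consist of the $2S$ vectors $\pm S\mathbf e_i$, where the $\mathbf e_i$ are the unit vectors.

We form a list of \emph{tests} $T(v,v')$. For each $i$ there is a test $v_i-v_i'$. For each equation $F(z)=0$ there is a test obtained from $F$ by replacing every quadratic monomial $z_iz_j$, $i\le j$, with $v_iv_j'$, and every linear monomial $z_i$ with $v_i$. If $v$ and $v'$ are independent with means $z$ and $z'$, then $\mathbf E\,T(v,v')=T(z,z')$. So all tests have mean~0 exactly when $z=z'$ and $z$ is a solution.

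Player~1 chooses $(v,r)\in V\times\{1,\dots,q\}$, and player~2 chooses $(v',r')$ from the same set. Player~3 either \emph{accepts} or \emph{challenges} with a test $T$ and a sign $\sigma=\pm1$. Any further players have one action. If player~3 accepts, all basic payoffs are~0. If she challenges, she receives $\sigma T(v,v')$, and player~2 pays player~1 one unit if $r=r'$. In addition, player~1 receives a bonus of $Cv_1'$, and each player $i\ge2$ receives a bonus of $Cv_i$. No player's bonus depends on her own action.

For (a), let players~1 and~2 each choose $\pm S\mathbf e_i$ with probability $(1\pm z_i)/(2S)$, and let $r=r'=1$. Let player~3 accept. These probabilities are dyadic, both means equal $z$, and no deviation changes the deviator's expected payoff.

For (b), suppose that player~3 challenges with positive probability. Then the distributions of $r$ and $r'$ form an equilibrium of the zero-sum game in which player~1 wins one unit on a match. That game has value $1/q$, so player~1 must give each value of $r$ probability $1/q$. This contradicts $1/q\notin R$. Hence player~3 accepts. Since she could challenge with either sign, every test has mean~0. The mean of $v$ is therefore the required solution.

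For (c), fix $v$ and $v'$, let $r$ and $r'$ be uniform, and let player~3 use a pure best reply.
\end{proof}

\section{Undecidability with Fair Coins}\label{sec:fair}

Part~(a) of Lemma~\ref{lem:game} needs a solution in $\D_1$. An unbounded rational number can be written as a ratio of two elements of $\D_1$, but this leaves two problems. We must certify that a denominator is nonzero, and that a ratio is an integer. In both cases the certificate itself must be bounded.

\subsection{Removing Unbounded Variables}

We treat the first problem for a general number field, since Section~\ref{sec:biased} needs this. Let $L$ be a number field with ring of integers $\OL$ and integral basis $\omega_1=1,\dots,\omega_\nu$. Let $b$ be a positive even integer, and put
\[
A=\OL[1/b],\qquad B_L=\D_1\omega_1+\dots+\D_1\omega_\nu.
\]
For fair coins we need only $L=\Q$ and $b=2$, so that $A=\D$ and $B_L=\D_1$.

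\begin{dfn}[Marked system]
A \emph{marked system} consists of finitely many polynomial equations over $L$, a set of \emph{marked} variables, and a bound $C\ge1$ that is a power of~$2$. A solution in $L$ is \emph{loose} if all marked variables lie in $A$, and \emph{tight} if they all lie in $CB_L$. The system \emph{defines} $X\subseteq L^k$ if the first $k$ coordinates of every loose solution lie in $X$, and every point of $X$ extends to a tight solution.
\end{dfn}

Tight solutions are loose, and increasing $C$ does not change the set defined. So definitions can be conjoined, using separate auxiliary variables and the largest of the bounds.

The next lemma uses a bounded form of a standard way of expressing that a ring element is nonzero (see Denef and Lipshitz 1978).

\begin{lemma}\label{lem:remove}
Given a marked system, we can compute a system $\Sigma$ of equations over $\Z$ such that every tight solution yields a solution of $\Sigma$ in $\D_1$, and every solution of $\Sigma$ in $A$ yields a loose solution. If $L=\Q$, each marked variable equals $C$ times a variable of $\Sigma$ in both correspondences.
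\end{lemma}

\begin{proof}
Fix distinct primes $q,q'$ that do not divide $b$. Using new variables each time, replace a marked variable by $C\sum_i d_i\omega_i$ and an unmarked variable by $(\sum_i d_i\omega_i)/d$. For each denominator $d$, add new variables $w,a,a'$ and the equation
\begin{equation}\label{eq:nonzero}
dw=(qa-1)(q'a'-1).
\end{equation}
After clearing denominators, each original equation has the form $\sum_iF_i\omega_i=0$, where the polynomials $F_i$ have integer coefficients. Let $\Sigma$ consist of all the equations $F_i=0$ and~(\ref{eq:nonzero}).

Neither $q$ nor $q'$ is invertible in $A$. So in a solution of $\Sigma$ in $A$ every $d$ is nonzero, and the substitutions above give a loose solution.

Now take a tight solution. Multiplying numerators and denominators by a small power of~2, we can choose all the $d_i$ and $d$ in $\D_1$, with $d\ne0$. The $F_i$ then have rational values, so they vanish. It remains to satisfy~(\ref{eq:nonzero}).

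Write the numerator of $d$ as $NN'$, where $q\nmid N$ and $q'\nmid N'$. Choose an integer $a_0$ with $qa_0\equiv1\pmod N$. The set $a_0+N\D$ is dense in $\R$, so there is $a\in\D_1$, as close to $1/q$ as we wish, with $qa-1\in N\D$. Choose $a'$ in the same way for $q'$ and $N'$. The right side of~(\ref{eq:nonzero}) then lies in $d\D$, and we can make its absolute value at most $|d|$. Thus $w\in\D_1$.
\end{proof}

\subsection{Defining the Integers}

For the rest of this section, $L=\Q$ and $A=\D$. The usual certificate that $y$ divides $y'$ in $\D$ is the quotient $y'/y$, which is unbounded when $y$ is small. We instead certify that a different number $x$, which is not small, divides $y'$. On a suitable ellipse, this forces $y$ to divide $y'$ as well. The argument adapts the divisibility properties of Pell equations familiar from proofs of Matiyasevich's theorem.

Let $\mathcal C=\{(x,y)\in\D^2:x^2+7y^2=1\}$. Note that $\mathcal C\subseteq\D_1^2$.

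\begin{lemma}\label{lem:ellipse}
Suppose that $(x,y),(x',y')\in\mathcal C$, $y\ne0$, $|x|\ge1/2$, and $y'/x\in\D$. Then $y'/y\in\D$. Moreover, $|y'/y|$ takes arbitrarily large values under these hypotheses.
\end{lemma}

\begin{proof}
Put $\pi=(1+\sqrt{-7})/2$. The ring $\Z[\pi]$ has unique factorization, its units are $\pm1$, and $2=\pi\bar\pi$ is a product of two nonassociate primes. For $(x,y)\in\mathcal C$, the number $x+y\sqrt{-7}$ is a unit of $\Z[\pi,1/2]$ of norm~1. It therefore equals $\pm\zeta^n$ for some $n\in\Z$, where $\zeta=\pi/\bar\pi=\pi^2/2$. Write $\zeta^n=x_n+y_n\sqrt{-7}$.

For $n\ge1$ we have
\[
2^{n+1}\zeta^n=2\pi^{2n}=X_n+Y_n\sqrt{-7},
\]
where $X_n,Y_n$ are integers with $X_n^2+7Y_n^2=4^{n+1}$. The integer $X_n=\pi^{2n}+\bar\pi^{2n}$ is not divisible by $\pi$, so it is odd. Hence $Y_n$ is odd too, and
\begin{equation}\label{eq:size}
0<|Y_n|<2^n.
\end{equation}
The identities $y_{i\pm j}=y_ix_j\pm x_iy_j$ show that, for every $d\in\D$, the set $J(d)=\{j:y_j\in d\D\}$ is a subgroup of $\Z$.

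Signs do not affect the claim, so assume that $(x,y)=(x_n,y_n)$ with $n\ge1$, and that $y'=y_\ell$. Since $y_{2n}=2x_ny_n$, the positive generator $g$ of $J(x_n)$ divides $2n$. Since $X_n$ is odd, it divides $Y_g$ in $\Z$. The hypothesis $|x_n|\ge1/2$ gives $|X_n|\ge2^n$, so~(\ref{eq:size}) implies $g>n$. Thus $g=2n$. By hypothesis $\ell\in J(x_n)$, so $\ell$ is a multiple of $2n$. Since $n\in J(y_n)$, we get $\ell\in J(y_n)$, as required.

For the last statement, (\ref{eq:size}) shows that $\zeta$ is not a root of unity. So the powers of $\zeta$, and those of each $\zeta^{2n}$ with $n\ge1$, are dense in the unit circle. Choose $n\ge1$ with $|y_n|$ as small as desired and $|x_n|\ge1/2$. Then choose a multiple $\ell$ of $2n$ with $|y_\ell|\ge1/3$, which is possible because $1/3<1/\sqrt7$. The hypotheses hold, and $|y_\ell/y_n|\ge1/(3|y_n|)$.
\end{proof}

\begin{prop}\label{prop:Z}
For $L=\Q$ and $A=\D$, some marked system defines $\Z$.
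\end{prop}

\begin{proof}
We first define $\D$, with $z$ as the first variable. Take $C=1$, mark $x,y,x',y',w,\gamma,\gamma'$, and impose
\begin{gather*}
x^2+7y^2=1,\qquad x'^2+7y'^2=1,\qquad yt_0=1,\qquad 4x^2-1=t_1^2+t_2^2+t_3^2+t_4^2,\\
y'=xw,\qquad y'=yu,\qquad z=u\gamma+\gamma'.
\end{gather*}
By the four-square theorem, the equations involving the $t_i$ say exactly that $y\neq0$ and $|x|\ge1/2$. In a loose solution, Lemma~\ref{lem:ellipse} gives $u\in\D$, so $z\in\D$.

Conversely, let $z\in\D$. By the same lemma we can choose the two points so that $|u|>|z|$. Then $w\in\D$ and $|w|\le2/\sqrt7<1$. Choose $\gamma\in\D_1$ so close to $z/u$ that $\gamma'=z-u\gamma$ has absolute value at most~1. This solution is tight.

To pass from $\D$ to $\Z$, add the equation $7z^2+2=t_5^2+t_6^2+t_7^2$ in new unmarked variables. It is solvable exactly when $z$ has odd denominator, an observation of R.~M.~Robinson (see Robinson 1949). Indeed, if $z=i/j$ in lowest terms, then $7i^2+2j^2$ is $1$, $2$, or $6$ modulo~8 when $j$ is odd, and $7$ modulo~8 when $j$ is even. The claim follows from the three-square theorem.
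\end{proof}

\subsection{Consequences for Games}

We use the theorem of Davis, Putnam, Robinson, and Matiyasevich (DPRM; see Matiyasevich 1970): every r.e.\ subset of $\Z^k$ is a projection of the set of integer zeros of a polynomial over $\Z$.

\begin{thm}\label{thm:payoffs}
Let $m\ge3$. A set $X\subseteq\R^m$ is the set of payoff vectors of the bounded equilibria of some $m$-player integer game if and only if $X$ is a bounded r.e.\ subset of $\D^m$.
\end{thm}

\begin{proof}
The condition is necessary. Expected payoffs are bounded, they are dyadic at dyadic profiles, and we can list the dyadic profiles and test each for equilibrium.

Conversely, let $X$ be a bounded r.e.\ subset of $\D^m$. Apply DPRM to
\[
\{(a_1,\dots,a_m,d)\in\Z^{m+1}:d>0,\ (a_1/d,\dots,a_m/d)\in X\}.
\]
Attach a copy of the system of Proposition~\ref{prop:Z} to each variable of the resulting equation. Add marked variables $z_1,\dots,z_m$ with $dz_i=a_i$, and take $C$ so large that $X\subseteq[-C,C]^m$. This marked system defines $X$. Lemma~\ref{lem:remove} turns it into a system $\Sigma$, whose variables we order so that the first $m$ are the $z_i/C$. Apply Lemma~\ref{lem:game} with $q=3$. By part~(a), every point of $X$ is the payoff vector of a bounded equilibrium. By part~(b) with $R=\D$, there are no others.
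\end{proof}

Let $H\subseteq\mathbb N$ be the halting set.

\begin{thm}\label{thm:undec}
There is a computable sequence $G_0,G_1,\dots$ of three-player integer games, all with the same action sets, such that $G_e$ has a bounded equilibrium if and only if $e\in H$. Each $G_e$ has an equilibrium with probabilities in $\{0,1/3,1\}$.

No computable function $f$ satisfies $\coins(G)\le f(W)$ for all integer games $G$ on these action sets that have payoffs in $[-W,W]$ and a bounded equilibrium.
\end{thm}

\begin{proof}
By DPRM and Proposition~\ref{prop:Z}, some marked system with first variable $z$ defines $H$. Add the equation $z=e$, and apply Lemmas~\ref{lem:remove} and~\ref{lem:game} with $m=q=3$. Only one equation of $\Sigma$ depends on $e$, and it is linear, so the action sets do not depend on $e$. Parts~(a)--(c) of Lemma~\ref{lem:game} give the claims about $G_e$. If $f$ existed, we could decide whether $e\in H$ by testing finitely many dyadic profiles.
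\end{proof}

By Lemma~\ref{lem:model}, it is therefore undecidable whether some number $t$ of free steps gives $G[t]$ an equilibrium, and the least such $t$ has no computable bound.

\section{Undecidability with Additional Coins}\label{sec:biased}

A three-sided die restores equilibrium in the games of Theorem~\ref{thm:undec}. One might hope that a well-chosen finite collection of randomizing devices would make the general problem decidable. We show that none does. A die with finitely many faces can be simulated by boundedly many tosses of finitely many biased coins, so it is enough to consider coins.

Over a larger ring, the points of our ellipse need not form a group of rank~1. We replace the ellipse by an elliptic curve, following the use of such curves by Poonen (2002). Recall that a set is \emph{Diophantine} over a ring if it is a projection of the solution set of finitely many polynomial equations over that ring. We use three results that hold for every number field $L$.
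\begin{enumerate}
\item[(F1)] $\Z$ is Diophantine over $\OL$ (Koymans and Pagano 2024; Alp\"oge, Bhargava, Ho, and Shnidman 2026).
\item[(F2)] There is an elliptic curve $E$ over $L$ such that $E(L)$ has rank exactly~1 (Koymans and Pagano 2025; Zywina 2025).
\item[(F3)] For each nonzero prime ideal $\pp$ of $\OL$, the set $\{z\in L:\ord_\pp z\ge0\}$ is Diophantine over $L$ (see Shlapentokh 2007, Chapter~4).
\end{enumerate}

\begin{prop}\label{prop:OL}
For every number field $L$ and positive integer $b_0$, there is a positive even multiple $b$ of $b_0$ such that, with $A=\OL[1/b]$, some marked system defines $\OL$.
\end{prop}

\begin{proof}
\emph{The curve.} By (F2), choose a curve $E:y^2=x^3+a_4x+a_6$ of rank~1, with $a_4,a_6\in\OL$. Put $F(\alpha,\beta)=\alpha^3+a_4\alpha\beta^2+a_6\beta^3$. Choose integral ideals representing the ideal classes of $\OL$, and a positive integer $h$ that lies in all of them. Choose $b$ so that $h$ and the discriminant of $E$ are units of $A$.

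If $\tau$ is a positive multiple of the order of the torsion subgroup, then $\tau E(L)$ is infinite cyclic. Let $P$ generate it. For $n\ne0$, let $x_n$ be the $x$-coordinate of $nP$, and let $\dd_n$ be its denominator ideal in $A$. Put $\dd_0=0$. We need three standard facts; the references are to Silverman (2009).
\begin{enumerate}
\item[(i)] For each nonzero ideal $I$ of $A$, the set $J(I)=\{n:I\mid\dd_n\}$ is a subgroup of $\Z$. This follows from the formal group filtration (Chapter~IV and Section~VII.2).
\item[(ii)] The norm of $\dd_n$ satisfies $\log N\dd_n=(c+o(1))n^2$ with $c>0$. This follows from the canonical height and Siegel's theorem (Section~VIII.9 and Theorem~IX.3.1).
\item[(iii)] If $x_n=\alpha/\beta$ and $\alpha A+\beta A=A$, then $\dd_n=\beta A$ and $\dd_{2n}=\beta F(\alpha,\beta)A$. The duplication formula has denominator $4\beta F(\alpha,\beta)$, and no cancellation occurs because $2$ and the discriminant are units (Section~VIII.4).
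\end{enumerate}
By the choice of $h$, the ring $A$ is a principal ideal domain, so a representation as in (iii) always exists. The ideal $\ee_n=\dd_{2n}\dd_n^{-1}=F(\alpha,\beta)A$ satisfies $\log N\ee_n=(3c+o(1))n^2$. Replacing $\tau$ by a large multiple, we may therefore assume that
\begin{equation}\label{eq:norms}
N\ee_n>N\dd_g\qquad\text{whenever }1\le g\le|n|.
\end{equation}
We may also assume that $\ord_\pp x_n<0$ for all $n\ne0$ and all $\pp\mid b$. Indeed, the points with $\ord_\pp x<0$, together with the identity, form a subgroup of finite index in $E(L_\pp)$.

\medskip\noindent
\emph{The system.} The formula for multiplication by $\tau$ shows that $\{x_n:n\ne0\}$ is Diophantine over $L$. Require two unmarked variables $x,x'$ to lie in this set. Mark $\alpha,\beta,\lambda,\mu,\alpha',\beta',\lambda',\mu',w,\gamma,\gamma'$, and impose
\begin{gather*}
\alpha=x\beta,\qquad \alpha\lambda+\beta\mu=h,\qquad
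\alpha'=x'\beta',\qquad \alpha'\lambda'+\beta'\mu'=h,\\
h^3\beta'=F(\alpha,\beta)w,\qquad \beta'=\beta u,\qquad z=u\gamma+\gamma'.
\end{gather*}
Using (F3) and further unmarked variables, also require that $\ord_\pp z\ge0$ for all $\pp\mid b$.

\medskip\noindent
\emph{Loose solutions have $z\in\OL$.} Let $x=x_n$ and $x'=x_\ell$. The first line of equations shows that $\beta,\beta'\neq0$ and that (iii) applies to both fractions. The equation for $w$ gives $\ell\in J(\ee_n)$. This subgroup contains $2n$, and by~(\ref{eq:norms}) it contains none of $1,\dots,|n|$. So it equals $2n\Z$. Hence $n\mid\ell$, and (i) gives $\dd_n\mid\dd_\ell$. Thus $u\in A$ and $z\in A$. The conditions at the primes dividing $b$ now give $z\in\OL$.

\medskip\noindent
\emph{Every $z\in\OL$ has a tight solution.} Let $\mathcal O'=\OL[1/2]$, and let $v$ range over the archimedean places, with the usual absolute values. The ring $\mathcal O'$ is dense in $\prod_vL_v$. It suffices to choose the marked variables in $\mathcal O'$ with all absolute values bounded independently of $z$. Their coordinates in the integral basis are then bounded dyadic numbers, and this determines $C$.

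First, there is a constant $C_0$ such that every element of $L$ can be written as $\alpha/\beta$ with
\begin{equation}\label{eq:balanced}
\alpha,\beta\in\mathcal O',\qquad h\in\alpha\mathcal O'+\beta\mathcal O',\qquad
C_0^{-1}\le\max(|\alpha|_v,|\beta|_v)\le C_0\ \text{ for all }v.
\end{equation}
To see this, scale the pair so that it generates one of the chosen class representatives. Then multiply it by a unit of $\OL$ and a power of~2. By Dirichlet's unit theorem, the vectors $(\log|\cdot|_v)_v$ of these multipliers form a full lattice, which gives the last condition.

For such a pair, take $\lambda_0,\mu_0\in\mathcal O'$ with $\alpha\lambda_0+\beta\mu_0=h$. Over $L_v$, the solutions of this equation are the pairs $(\lambda_0+s\beta,\mu_0-s\alpha)$, and one of them has both absolute values at most $hC_0$. By density, a single $s\in\mathcal O'$ gives $\lambda,\mu\in\mathcal O'$ with absolute values at most $hC_0+1$ at every $v$.

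Next we choose $n$ and $\ell$. Let $\Lambda$ be the closure of $\Z P$ in the compact Lie group $\prod_vE(L_v)$. Fix $j\ge1$ such that $jP$ lies in the identity component of $\Lambda$, and put $C_1=1+\max_v|x_j|_v$. By compactness, there are $n\ge1$ with $nP$ arbitrarily close to the identity, so we can make $\min_v|x_n|_v$ as large as we wish. The closure of $2n\Z P$ has finite index in $\Lambda$, so it contains the identity component. Hence some nonzero multiple $\ell$ of $2n$ satisfies $|x_\ell|_v\le C_1$ for all $v$.

Write $x_n=\alpha/\beta$ and $x_\ell=\alpha'/\beta'$ as in~(\ref{eq:balanced}), and put $w=h^3\beta'/F(\alpha,\beta)$. Since $2n\mid\ell$, we have $w\in A$. At an odd prime $\pp\mid b$ we have $\ord_\pp\alpha<\ord_\pp\beta$, and so
\[
\ord_\pp F(\alpha,\beta)=3\ord_\pp\alpha\le3\ord_\pp h.
\]
Thus $w\in\mathcal O'$. When all the $|x_n|_v$ are large, $|F(\alpha,\beta)|_v\ge|\alpha|_v^3/2\ge C_0^{-3}/2$, so $|w|_v\le2h^3C_0^4$.

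Finally, $u=\beta'/\beta$ satisfies $|u|_v\ge|x_n|_v/(C_0^2C_1)$. So we can choose $n$ to make $|u|_v>|z|_v$ for all $v$. Let $M$ be a positive integer with $Mu\in\OL$. Since $M\mathcal O'$ is dense, there is $\gamma\in M\mathcal O'$ with $|\gamma|_v\le1$ and $|z-u\gamma|_v\le1$ for all $v$. Setting $\gamma'=z-u\gamma\in\mathcal O'$ completes the solution.
\end{proof}

For a finite tuple $\vec p$ of real numbers in $(0,1)$, a \emph{$\vec p$-machine} is a machine that may toss a fair coin and coins with these biases, and that halts on every sequence of outcomes.

\begin{thm}\label{thm:coins}
For every fixed $\vec p$ there is a computable sequence $G_0,G_1,\dots$ of three-player integer games, all with the same action sets, with the following properties.
\begin{enumerate}
\item[(a)] If $e\in H$, then $G_e$ has a bounded equilibrium, which uses only the fair coin.
\item[(b)] If $e\notin H$, then no profile of $\vec p$-machines plays an equilibrium of $G_e$.
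\item[(c)] There is no computable $f$ such that, for every $e\in H$, some equilibrium of $G_e$ is played by $\vec p$-machines that each make at most $f(e)$ tosses.
\end{enumerate}
\end{thm}

\begin{proof}
By K\"onig's lemma, the output probabilities of a $\vec p$-machine lie in $R=\Z[1/2,\vec p\,]$. By the Nullstellensatz, the quotient of $\Q[\vec p\,]$ by a maximal ideal is a number field $L$. This gives a ring homomorphism $\varphi:R\to\OL[1/b_0]$ for some $b_0$. Take $b$ and $A$ from Proposition~\ref{prop:OL}, and let $q$ be a prime that does not divide $b$. Then $q$ is not invertible in $A$, so it is not invertible in $R$.

By DPRM, (F1), and Proposition~\ref{prop:OL}, some marked system over $L$ with first variable $z$ defines $H$. Add the equation $z=e$. Let $\Sigma_e$ be the system given by Lemma~\ref{lem:remove}, and let $G_e$ be the game given by Lemma~\ref{lem:game}. As before, the action sets do not depend on $e$.

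If $e\in H$, then $\Sigma_e$ has a solution in $\D_1$, which proves (a). An equilibrium played by $\vec p$-machines gives a solution of $\Sigma_e$ in $R$. Applying $\varphi$ gives a solution in $A$, so $e\in H$. This proves (b).

For (c), suppose that $f$ exists. List the finitely many decision trees for player~1 of depth at most $f(e)$. For each tree, the vector $z$ of Lemma~\ref{lem:game}(b) is given by explicit polynomials in $\vec p$ over $\D$. Evaluate these at the fixed algebraic numbers $\varphi(\vec p)$, and test whether the result solves $\Sigma_e$. Some tree passes if and only if $e\in H$. This would decide $H$.
\end{proof}

\section{Sufficient Conditions for Simple Equilibria}\label{sec:positive}

We return to fair coins and show first that the third player is needed. The argument is the one used for dyadic linear programming by Abdi, Cornu\'ejols, Guenin, and Tun\c cel (2024). For the size bounds in it, see Schrijver (1986, Chapters~5 and~10).

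\begin{prop}\label{prop:two}
If a two-player integer game $G$ has a bounded equilibrium, then $\coins(G)$ is at most a fixed polynomial in the binary size of $G$. Hence existence of a bounded equilibrium is in NP for two players.
\end{prop}

\begin{proof}
Take a bounded equilibrium with supports $S_1,S_2$. Let $\Pi_i$ be the set of mixed strategies of player~$i$ that are supported in $S_i$ and make every action in $S_{3-i}$ a best reply. Every point of $\Pi_1\times\Pi_2$ is an equilibrium. Each $\Pi_i$ is a rational polytope of polynomial size that contains a dyadic point. It suffices to find a dyadic point of polynomial size in it.

Write the affine hull of $\Pi_i$ as $\{x:Mx=c\}$, using linearly independent rows of its integer description. There is a unimodular matrix $U$ of polynomial size such that $MU=[T\ 0]$ is in Hermite normal form. Since a dyadic solution exists, $T^{-1}c$ is dyadic. So $x^0=U(T^{-1}c,0)$ is a dyadic point of the affine hull, of polynomial size, and the last columns of $U$ form an integer basis of $\ker M$.

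The polytope has a rational relative interior point $x^*$ of polynomial size. Every defining inequality that is not an equality throughout $\Pi_i$ has slack at least $2^{-\mathrm{poly}}$ at $x^*$. Express $x^*-x^0$ in the basis of $\ker M$, and round the coefficients to polynomially many binary places. The resulting point is dyadic and lies in $\Pi_i$.
\end{proof}

Certain halting is also needed. Without it, for integer games, the machines in the existence theorem of Halpern and Pass can be made very simple. Our construction is a signed branching process. Branching processes and pushdown automata are used to produce algebraic probabilities by Mossel and Peres (2005) and by Flajolet, Pelletier, and Soria (2011).

\begin{thm}\label{thm:counter}
Every integer game has a Nash equilibrium in which each strategy is sampled by a finite automaton with a fair coin and one counter. The probability that the automaton runs for more than $t$ steps decays exponentially in $t$, at a rate that depends on the game.
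\end{thm}

\begin{proof}
By the Tarski--Seidenberg transfer principle, some equilibrium has real algebraic probabilities (Lipton and Markakis 2004). An action can be chosen by a bounded sequence of binary decisions with algebraic probabilities. So it suffices to simulate a coin with algebraic bias $\theta\in(0,1)$. A choice with rational probabilities needs no counter, since rejection sampling implements it. Assume therefore that $\theta$ is irrational, with minimal polynomial $g$.

For rationals $r$ near $\theta$ and $\rho>0$, put $y=(\theta-r)/\rho$. Expanding $g(r+\rho y)=0$ gives
\begin{equation}\label{eq:fixed}
y=\sum_{j\ne1}c_jy^j,\qquad c_j=-\frac{g^{(j)}(r)\,\rho^{j-1}}{j!\,g'(r)}\in\Q.
\end{equation}
Since $g'(\theta)\ne0$, we can fix $\rho$ so small that, for all $r$ near $\theta$, we have $\sum_{j\ge2}|c_j|\le1/4$ and $[r-\rho,r+\rho]\subseteq[0,1]$. We then fix $r$ so close to $\theta$ that $|c_0|\le1/4$ and $|y|\le1$.

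The automaton stores $\sigma\in\{-1,0,1\}$ in its state and a number $k$ in its counter. Initially $\sigma=k=1$. While $\sigma\ne0$ and $k>0$, it repeats the following step. For each $j\neq1$, with probability $|c_j|$ it multiplies $\sigma$ by the sign of $c_j$ and adds $j-1$ to $k$. With the remaining probability, which is at least $1/2$, it sets $\sigma=0$.

By~(\ref{eq:fixed}), $\sigma y^k$ is a bounded martingale. Its initial value is $y$ and its final value is $\sigma$, so the final $\sigma$ has mean $y$. The automaton empties the counter and reports heads with the rational probability $r+\rho\sigma$. Heads therefore has probability $r+\rho y=\theta$.

Each round of rejection sampling in the loop ends the loop with probability bounded away from~0, and the counter grows at most linearly in time. The final rational choice takes a geometric number of rounds. This gives the exponential tail.
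\end{proof}

The counter cannot be dropped. A finite automaton with a fair coin has rational output probabilities, and there are three-player integer games whose only equilibrium is irrational (see Bil\`o and Mavronicolas 2014).

\section{Conclusion}\label{sec:conclusion}

For exact equilibrium in finite integer games, halting with probability~1 and halting always lead to very different theories. Under the first convention, one counter is always enough. Under the second, three players can encode every r.e.\ set. Several questions remain.
\begin{itemize}
\item We have not tried to make the games of Theorem~\ref{thm:undec} small. Is existence of a bounded equilibrium decidable when one of the three players has only two actions?
\item Our games are degenerate, and some degeneracy is unavoidable: if a game has finitely many equilibria, they can be computed and tested. Is the problem decidable when the equilibrium set has dimension at most~1?
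\item Given $G$, and $k$ in binary, deciding whether $\coins(G)\le k$ is in NEXP. Is it NEXP-complete for three players?
\end{itemize}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Abdi, A., G. Cornu\'ejols, B. Guenin, and L. Tun\c cel (2024). Dyadic linear programming and extensions. \emph{Mathematical Programming}.

Alp\"oge, L., M. Bhargava, W. Ho, and A. Shnidman (2026). Rank stability in quadratic extensions and Hilbert's tenth problem for the ring of integers of a number field. \emph{Inventiones Mathematicae}.

Berthelsen, M. L. T. and K. A. Hansen (2020). On the computational complexity of decision problems about multi-player Nash equilibria. arXiv:2001.05196.

Bhargava, M. and A. Burungale (2026). A Diophantine definition of $\Z$ in $\Q$. arXiv:2611.16130.

Bil\`o, V. and M. Mavronicolas (2014). Complexity of rational and irrational Nash equilibria. \emph{Theory of Computing Systems} 54.

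Datta, R. S. (2003). Universality of Nash equilibria. \emph{Mathematics of Operations Research} 28.

Denef, J. and L. Lipshitz (1978). Diophantine sets over some rings of algebraic integers. \emph{Journal of the London Mathematical Society} 18.

Flajolet, P., M. Pelletier, and M. Soria (2011). On Buffon machines and numbers. In \emph{Proc. SODA}.

Garcia-Fritz, N., H. Pasten, and X. Vidaux (2023). Effectivity for existence of rational points is undecidable. arXiv:2311.01958.

Halpern, J. Y. and R. Pass (2015). Algorithmic rationality: Game theory with costly computation. \emph{Journal of Economic Theory} 156, 246--268. Numbering follows arXiv:1412.2993.

Halpern, J. Y., R. Pass, and D. Reichman (2015). On the non-existence of Nash equilibrium in games with resource-bounded players. arXiv:1507.01501.

Hub\'a\v cek, P., M. Naor, and J. Ullman (2015). When can limited randomness be used in repeated games? arXiv:1507.01191.

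Koymans, P. and C. Pagano (2024). Hilbert's tenth problem via additive combinatorics. arXiv:2412.01768.

Koymans, P. and C. Pagano (2025). Elliptic curves of rank one over every number field. arXiv preprint.

Lipton, R. J. and E. Markakis (2004). Nash equilibria via polynomial equations. In \emph{Proc. LATIN}.

Lipton, R. J., E. Markakis, and A. Mehta (2003). Playing large games using simple strategies. In \emph{Proc. ACM Conference on Electronic Commerce}.

Matiyasevich, Y. (1970). The Diophantineness of enumerable sets. \emph{Doklady Akademii Nauk SSSR} 191, 279--282.

Mossel, E. and Y. Peres (2005). New coins from old: Computing with unknown bias. \emph{Combinatorica} 25.

OpenAI (2026). Hilbert's tenth problem over the rational numbers. Preprint, github.com/openai/math.

Poonen, B. (2002). Using elliptic curves of rank one towards the undecidability of Hilbert's tenth problem over rings of algebraic integers. In \emph{Proc. ANTS-V}.

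Robinson, J. (1949). Definability and decision problems in arithmetic. \emph{Journal of Symbolic Logic} 14, 98--114.

Schrijver, A. (1986). \emph{Theory of Linear and Integer Programming}. Wiley.

Shlapentokh, A. (2007). \emph{Hilbert's Tenth Problem: Diophantine Classes and Extensions to Global Fields}. Cambridge University Press.

Silverman, J. H. (2009). \emph{The Arithmetic of Elliptic Curves} (2nd ed.). Springer.

Vigeral, G. and Y. Viossat (2016). Semi-algebraic sets and equilibria of binary games. arXiv:1601.01895.

Zywina, D. (2025). Rank one elliptic curves and rank stability. arXiv preprint.

\endgroup
\end{document}
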